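# One Identity for Two Heuristics: Short Proofs for Degree Weighting in Hyperbolic Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity indices for networks often improve when nodes of high degree are discounted. Shi and Meyer explained this in a hyperbolic latent space model. They gave an error bound for a weighted shortest path index, the hyperbolic graph distance (HGD), and derived the weight $1/k$ for common neighbors of degree $k$. We obtain both results from one identity for paths with two edges. The error bound reduces to intersecting two intervals, and the optimal weight to the Cauchy–Schwarz inequality. We recover the original error bound, with the same constant, wherever its derivation applies. Outside that range the printed statement can fail, and our proof gives a corrected bound for every error tolerance.

## 1 Introduction

A similarity index tries to read the closeness of two nodes from the edges of a graph. In a latent space model the nodes have hidden positions, so an index can be judged by how well it estimates their distance.

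Shi and Meyer (2026) took this view of the hyperbolic random graphs of Krioukov et al. (2010). Their theorem (Theorem 5.1 there) bounds the probability that HGD is within $\delta$ of the latent distance. An accompanying calculation explains the weight $1/k$ in the Resource Allocation index of Zhou et al. (2009). Both arguments start from a description of the region where two hyperbolic disks overlap. This suggests a question:

*How much of that geometry do the results need?*

Very little of it is needed. The angular length of a path $i,m,j$ determines both the error of that path and the room available for $m$.

### 1.1 Main Contribution and Organization

Our contributions are as follows:

- We give a short, self-contained proof of the HGD error bound (Theorem 5.1), valid for every $\delta>0$.
- We show that the original formula needs a restriction on $\delta$, which its derivation uses but its statement omits. Without the restriction it is false, even for large sparse graphs.
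- We derive the optimal weight without incomplete gamma functions or a stationarity equation (Theorem 4.1). The proof also gives global optimality, uniqueness, and an error term at finite degree.

**Organization of this paper:**
Section 3 fixes the model and states the identity. Section 4 treats common neighbors, and Section 5 treats HGD. The two proofs, which are independent of each other, are in Appendices A and B. Appendix C contains the sharpness argument and the counterexamples.

## 2 Related Work

Sarkar et al. (2011) analyzed link prediction heuristics in Euclidean latent space models, and Arias-Castro et al. (2021) bounded the error of graph distance as an estimator of latent distance. In hyperbolic models, Papadopoulos et al. (2015) and Bläsius et al. (2016) used common neighbors to infer angles.

The closest work is Shi and Meyer (2026), whose proof of the HGD bound is the only earlier one we know. The index, the summation of angular bounds along a path, the overlap formula, and the idea of certifying the upper bound by one common neighbor are theirs. They also interpret their optimal weights as a combination of unbiased estimators with unequal variances.

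Our tools are standard. Working with angular intervals and exponentially distributed heights follows Fountoulakis and Müller (2018). The change of variable that turns Poisson degrees into gamma densities appears in Fountoulakis et al. (2021, Section 3.1), as well as in Shi and Meyer's calculation. Appendix A uses the classical Cauchy–Schwarz argument for inverse-variance weighting, together with Chebyshev's association inequality.

## 3 Preliminaries

### 3.1 Hyperbolic Geometry

A node $u$ has polar coordinates $(r_u,\theta_u)$, and $\Delta\theta_{u,v}\in[0,\pi]$ is the angle between $u$ and $v$. Like Shi and Meyer, we use the large-radius form of the hyperbolic distance throughout:

$$
d_{uv}=r_u+r_v+2\log\frac{\Delta\theta_{u,v}}{2}. \tag{1}
$$

Their bound must be read with this distance, since it does not hold as printed for the exact one (Appendix C).

### 3.2 Hyperbolic Random Graphs

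Fix $\alpha>\frac12$ and $R>0$. Fix two nodes $i,j$ with $\Delta:=\Delta\theta_{i,j}>0$, and rotate or reflect so that $\theta_i=0$ and $\theta_j=\Delta$. Add $N$ further nodes independently. Each has a uniform angle and an independent radius with density

$$
\rho(r)=\alpha e^{\alpha(r-R)},\qquad r\le R.
$$

This is the density in Shi and Meyer's proof. We keep the tail $r<0$, of mass $e^{-\alpha R}$, so that $\rho$ integrates to one. Section 5 explains how to discard it.

Two nodes are adjacent when $d_{uv}\le R$, that is, when

$$
\Delta\theta_{u,v}\le c(u,v):=2e^{(R-r_u-r_v)/2}. \tag{2}
$$

### 3.3 The Depth of a Node

Set

$$
r_0=R+2\log\left(e^{r_i/2}+e^{r_j/2}\right)-d_{ij}. \tag{3}
$$

This is the number Shi and Meyer call $r_{x_0}$. The *depth* of a node $m$ is $t=r_0-r_m$. By (1) and (3), $\Delta e^{r_0/2}=2e^{(R-r_i)/2}+2e^{(R-r_j)/2}$. Multiplying by $e^{-r_m/2}$ gives the identity we need:

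$$
c(i,m)+c(m,j)=\Delta e^{t/2}. \tag{4}
$$

## 4 Local Similarity Indices

### 4.1 Weighted Common Neighbors

Let $n_k$ count the common neighbors of $i$ and $j$ that have degree $k$. Consider an index $S=\sum_k w_kn_k$, summed over a fixed finite set of degrees. In this section only, we adopt three further modeling assumptions from Shi and Meyer's Section 4.2 and Appendix D:

1. The degree $K$ of a node at radius $r$ is Poisson with mean $\lambda=\bar k(r)=\frac{4N\alpha}{\pi(2\alpha-1)}e^{-r/2}$.
2. At every depth $t$, common neighbors occupy an angle $\Delta(e^{t/2}-1)_+$. This ignores the saturation at large depth described in Section 5.
3. The $n_k$ are independent Poisson variables.

Put $\lambda_0=\bar k(r_0)$ and $\gamma=\Delta/\lambda_0$, so that $\Delta e^{t/2}=\gamma\lambda$. By (4), $\gamma$ does not depend on $\Delta$. The mean of $n_k$ and its sensitivity to the angle are therefore

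$$
\mu_k=\frac{N}{2\pi}\,\mathbb E\left[(\gamma\lambda-\Delta)_+\mathbf 1_{K=k}\right],
\qquad
b_k=-\frac{\partial\mu_k}{\partial\Delta}=\frac{N}{2\pi}\,\mathbb P(\lambda>\lambda_0,\ K=k).
$$

### 4.2 The Weight of Least Variance

When $r_0\ge R$, the mean of $S$ is affine in $\Delta$. Solving for $\Delta$ gives an unbiased estimator with variance

$$
V(w)=\frac{\sum_k w_k^2\mu_k}{\left(\sum_k w_kb_k\right)^2},
$$

provided the denominator is nonzero. When $r_0<R$, the same expression is the variance after linearizing in $\Delta$. One statement covers both cases.

**Theorem 4.1.** *The minimizers of $V$ are exactly the nonzero multiples of $w_k=1/h_k$, where*

$$
h_k=\mathbb E[\lambda-\lambda_0\mid \lambda>\lambda_0,\ K=k].
$$

*With $\lambda_*=\bar k(\min\{r_0,R\})$, we have $|h_k-(k-2\alpha)|\le\lambda_*$ for all $k\ge2\alpha+1$. In particular, $w_k\sim1/k$ as $k\to\infty$ with the other parameters fixed.*

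The proof is in Appendix A.

## 5 Global Similarity Indices

### 5.1 The Hyperbolic Graph Distance

For a path $P$ from $i$ to $j$, let $c(P)$ be the sum of $c(u,v)$ over its edges. Shi and Meyer define $\mathrm{HGD}(i,j)$ as the minimum over $P$ of $r_i+r_j+2\log(c(P)/2)$. We take it to be $+\infty$ if there is no path. Subtracting (1),

$$
\mathrm{HGD}(i,j)-d_{ij}=\min_P\ 2\log\frac{c(P)}{\Delta}. \tag{5}
$$

Comparing (5) with (4) shows that *the error of the path through a common neighbor equals the depth of that neighbor*.

To state the bound, put

$$
\tau=\frac{|e^{r_i/2}-e^{r_j/2}|}{e^{r_i/2}+e^{r_j/2}},
\qquad
W(t)=\min\left\{\Delta(e^{t/2}-1),\ (1-\tau)\Delta e^{t/2},\ 2\pi\right\}.
$$

The first entry attains the minimum exactly when

$$
t\le\delta_0:=2\log\min\{1/\tau,\ 1+2\pi/\Delta\},
$$

where $1/0=\infty$.

**Theorem 5.1.** *Suppose $d_{ij}\ge2\log(e^{r_i/2}+e^{r_j/2})$, and let $\delta>0$. Then*

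$$
d_{ij}\le \mathrm{HGD}(i,j)\le d_{ij}+\delta \tag{6}
$$

*with probability at least $1-(1-q)^N$, where*

$$
q=\frac{e^{\alpha(r_0-R)}}{2\pi}\int_0^\delta\alpha e^{-\alpha t}\,W(t)\,dt.
$$

*The left inequality always holds. For $\delta\le\delta_0$, the number $q$ equals*

$$
p=\frac{\Delta\, e^{\alpha(r_0-R)}}{2\pi}\left(\frac1{2\alpha-1}-\frac{2\alpha}{2\alpha-1}e^{-(\alpha-\frac12)\delta}+e^{-\alpha\delta}\right).
$$

The proof is in Appendix B. It only uses radii in $[r_0-\delta,r_0]$. Conditioning the radii to be nonnegative increases their density on $[0,R]$, so in that model the same bound holds for $\delta\le r_0$.

### 5.2 Comparison with the Earlier Result

**The statement**

The constant $p$ is exactly that of Shi and Meyer, who state their bound without restricting $\delta$. Their overlap formula is derived only between two radii that differ by $2\log(1/\tau)$, beyond which one neighborhood lies inside the other. An overlap also cannot exceed $2\pi$. Hence $\delta\le\delta_0$ includes every case in which their formula applies.

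For larger $\delta$ we prove the bound with $q$ in place of $p$. Some such change is necessary. Appendix C gives an example in which $1-(1-p)^N\to1$, while the probability of (6) is eventually below $0.73$.

**The proof**

The earlier argument has four parts:

1. Locate the two points where the boundaries of the disks cross.
2. Describe the overlap between those points.
3. Integrate over the overlap and substitute the outer crossing radius back in.
4. Estimate the HGD of a path through that region.

Here the first two parts are replaced by the length of an intersection of two intervals, which needs no case analysis. Identity (4) removes the substitution in the third part and makes the fourth immediate.

The earlier proof was already short, and we keep its use of a single common neighbor. For $N=1$ and nonadjacent $i,j$, the presence of such a neighbor is the event (6) itself, so every proof has to bound its probability.

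## 6 Conclusion

Identity (4) underlies both forms of degree weighting. For shortest paths, it identifies the error of a two-edge path with the depth of its middle node. For common neighbors, it makes the overlap affine in the expected degree, which leads to the weight $1/k$. As in the original work, the error bound assumes known radii. A bound for radii estimated from observed degrees would need a further argument.

## A Proof of Theorem 4.1

*Proof.* All $b_k$ and $\mu_k$ are positive and finite. By Cauchy–Schwarz,

$$
\Big(\sum_k w_kb_k\Big)^2\le\Big(\sum_k w_k^2\mu_k\Big)\Big(\sum_k b_k^2/\mu_k\Big),
$$

with equality exactly when $w_k\propto b_k/\mu_k=1/(\gamma h_k)$. This identifies the minimizers.

Let $s=k-2\alpha\ge1$. The density of $\lambda$ is proportional to $x^{-2\alpha-1}$ on $x\ge\bar k(R)$. Given $\lambda>\lambda_0$ and $K=k$, it is therefore proportional to $x^{s-1}e^{-x}\mathbf 1_{x>\lambda_*}$. Let $M$ be the mean of this conditional law.

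Let $G$ have the gamma density proportional to $x^{s-1}e^{-x}$ on $x>0$, so that $\mathbb EG=s$. Reweighting this density by a monotone function $f$ moves its mean in the direction in which $f$ increases, because

$$
\mathbb E[(G-s)f(G)]=\mathbb E[(G-s)(f(G)-f(s))].
$$

The conditional law of $\lambda$ comes from the nondecreasing weight $\mathbf 1_{x>\lambda_*}$, so $M\ge s$. That of $\lambda-\lambda_*$ comes from the nonincreasing weight $(1+\lambda_*/x)^{s-1}$, so $M-\lambda_*\le s$. Since $h_k=M-\lambda_0$ and $0<\lambda_0\le\lambda_*$, we get $|h_k-s|\le\lambda_*$. ∎

## B Proof of Theorem 5.1

*Proof.* By (2) and the triangle inequality on the circle, every path has $c(P)\ge\Delta$. So (5) gives the left inequality.

Call a node $m$ *good* if it is a common neighbor of depth $t\in[0,\delta]$. By (4) and (5), one good node gives the right inequality.

Condition on the depth $t\ge0$ of a random node $m$, and write $A=c(i,m)$ and $B=c(m,j)$. By (2), $m$ is a common neighbor if its angle lies, modulo $2\pi$, in $[-A,A]\cap[\Delta-B,\Delta+B]$. This interval has length

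$$
\min\{A,\Delta+B\}+\min\{A,B-\Delta\}=\min\{A+B-\Delta,\ 2A,\ 2B\}.
$$

Since $A+B=\Delta e^{t/2}$ and $2\min\{A,B\}=(1-\tau)(A+B)$, a uniform angle lands there with probability $W(t)/2\pi$.

By (3), the hypothesis says $r_0\le R$, so the depth has density $\alpha e^{\alpha(r_0-R)}e^{-\alpha t}$ at every $t\ge0$. Thus the $N$ nodes are good independently, each with probability at least $q$. This proves the bound.

Finally, for $\delta\le\delta_0$ the integrand of $q$ is $\alpha\Delta\,(e^{-(\alpha-1/2)t}-e^{-\alpha t})$, and integrating gives $q=p$. ∎

## C Sharpness and Counterexamples

### C.1 Sharpness at $N=1$

Let $q^*\ge q$ be the exact probability that a node is good. The proof above gives the bound $1-(1-q^*)^N$.

If $d_{ij}\le R\le d_{ij}+\delta$, the edge $ij$ makes (6) certain. Otherwise that edge is absent or has error $R-d_{ij}>\delta$, and for $N=1$ the probability of (6) is exactly $q^*$. In this case no larger constant can replace $q^*$ in a bound valid for all $N$.

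Moreover, $q^*=q$ whenever $\Delta(e^{\delta/2}+1)<2\pi$. Indeed, then $A+B<2\pi-\Delta$ at all depths up to $\delta$, so $[-A,A]$ misses every translate of $[\Delta-B,\Delta+B]$ by a nonzero multiple of $2\pi$. Since $q<p$ for $\delta>\delta_0$, in this regime a nonadjacent pair satisfies the bound with $p$ for all $N$ if and only if $\delta\le\delta_0$.

### C.2 Failure of the Unrestricted Formula in Sparse Graphs

Fix any $\delta>0$. For $N\ge2$ take

$$
\alpha=1,\qquad R=r_j=2\log N,\qquad r_i=\log N,\qquad \Delta=4/\sqrt N.
$$

Then $d_{ij}=2\log(2N)\ge2\log(\sqrt N+N)$. So the distance hypothesis holds, and $i,j$ are not adjacent. By (3), $\frac14\le e^{r_0-R}\le1$, and hence

$$
1>p=\frac{\Delta\,e^{r_0-R}}{2\pi}\left(1-e^{-\delta/2}\right)^2\ge\frac{(1-e^{-\delta/2})^2}{2\pi\sqrt N}.
$$

Therefore $1-(1-p)^N\to1$.

On the other hand, a random node $m$ is adjacent to $j$ with probability at most

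$$
\frac{\mathbb E\,c(j,m)}{\pi}=\frac2\pi\int_{-\infty}^R e^{-r/2}e^{r-R}\,dr=\frac4{\pi N}.
$$

So $j$ is isolated, and $\mathrm{HGD}(i,j)=\infty$, with probability at least $(1-\frac4{\pi N})^N\to e^{-4/\pi}>0.27$.

### C.3 The Exact Hyperbolic Distance

Suppose the exact distance replaces (1). Take $N=1$, $r_i=r_j=R\ge2\log2$ and $\Delta=\pi$. Then $d_{ij}=2R$, so the distance hypothesis holds. The disks of radius $R$ about $i$ and $j$ meet only at the origin, so almost surely there is no path from $i$ to $j$. Yet $p>0$ for every $\delta>0$. The constant $p$ therefore belongs to the model defined by (1).
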